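\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sublinear Adversarial Training with a Dimension-Free Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One iteration of adversarial training on $n$ points in $\R^d$ ordinarily costs $\Theta(mnd)$ time for a two-layer network of width $m$. For the shifted ReLU, Gao, Qin, Song and Wang gave the bound $\widetilde O(m^{1-\Theta(1/d)}nd)$, which saves nothing once $d=\Omega(\log m)$. We remove the dimension from the exponent. With the standard paired Gaussian initialization and perturbation radius $\rho$, gradient descent reaches small robust loss, and each iteration can be simulated exactly in expected time $O(m^{\kappa+\xi}nd)$. Here $\kappa<\min\{\rho^2,0.44\}$ and $\xi>0$ is any constant. This holds against the worst-case adversary and needs no preprocessing, so the entire run is sublinear in $m$. For independent initialization we obtain dimension-free exponents against attacks that make a limited number of queries. In fixed dimension the cost falls to $\mathrm{polylog}(m)$. In high dimension we show that training near the paired initialization must activate $m^{\Omega(\rho^2)}$ neurons.
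\end{abstract}

\section{Introduction}

A trained network can often be made to err by a small change in its input \cite{szs14}. Adversarial training \cite{mms18} counters this by alternating two moves. An adversary perturbs each training point within distance $\rho$, and the learner takes a gradient step on the perturbed points.

The convergence theory of this procedure builds on the neural tangent kernel \cite{jgh18}. It was begun in \cite{gcl19}. Zhang et al.\ \cite{zpd20} then showed that a two-layer ReLU network of width $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$ reaches robust loss $\epsilon$ on $\gamma$-separable data.

At such widths the cost $\Theta(mnd)$ of one iteration matters. For ordinary training, Song, Yang and Zhang \cite{syz21} shifted the ReLU so that few neurons are activated, and located those neurons by half-space reporting \cite{aem92}. Later algorithms achieve $\widetilde O(m^{4/5}n^2d)$ \cite{als22} and $\widetilde O(m^{1-\Omega(1)}nd+n^3)$ \cite{dhs22}. Both store the inner products of the neurons with a fixed set of inputs, so they do not apply when an adversary replaces the inputs in every round. For changing inputs, the best bound we know of with near-linear preprocessing is $\widetilde O(m^{1-\Theta(1/d)}nd)$. It is due to Gao, Qin, Song and Wang \cite{gqsw24} for adversarial training and to Qin, Song and Yang \cite{qsy23} for SGD. The variant of \cite{aem92} with logarithmic query time uses space about $m^{\lfloor d/2\rfloor}$.

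We study the network
\begin{align}\label{eq:net}
f(x;W):=\sum_{r=1}^m a_r\,\sigma_\tau(\ip{w_r}{x}+b_r),\qquad \sigma_\tau(z):=\max\{z-\tau,0\}.
\end{align}
The saving $m^{\Theta(1/d)}$ is only a constant when $d=\Omega(\log m)$. This leaves the following question.

\begin{center}
\emph{Can adversarial training run in time $m^{1-\Omega(1)}nd$ per iteration in every dimension?}
\end{center}

We show that it can. The paper makes three contributions.
\begin{itemize}
\item We prove convergence at thresholds so large that only $m^{O(\rho^2)+\xi}$ neurons are activated by any perturbed input.
\item We simulate gradient descent exactly while sampling a neuron only when it is first activated. The cost is polynomial in $d$.
\item We prove that $m^{\Omega(\rho^2)}$ neurons must be activated over a successful run.
\end{itemize}

\subsection{Main Result}

Put
\[
\Lambda:=(n/\epsilon)^{1/\gamma},\qquad s:=\rho^2/2-\rho^4/6 .
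\]
Separability forces $s<9/32$. We treat three initializations (Definition~\ref{def:init}), all with $\N(0,1/m)$ hidden weights and biases. The \emph{original} one is that of \cite{gqsw24}, with independent $a_r=\pm m^{-1/5}$. The \emph{independent} one lets us choose $|a_r|$. The \emph{paired} one also groups the neurons into identical pairs with opposite output signs.

A \emph{function adversary} is an arbitrary map of the function $f(\cdot\,;W_t)$; the worst-case adversary is one. A \emph{$q$-probe adversary} makes $q$ queries to the network per example; $q$-step projected gradient ascent is one. A \emph{white-box adversary} sees all parameters. See Definition~\ref{def:adv}.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Initialization & Adversary & $\kappa$ (cost per iteration) & $\kappa'$ (iterations)\\ \hline
paired & function (take $q=0$) or $q$-probe & $\frac{2s}{1+s}<\min\{\rho^2,0.44\}$ & $\frac{s}{1+s}$\\
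independent & $q$-probe & $\frac{5s}{1+4s}<\min\{\frac52\rho^2,\frac23\}$ & $\frac{s}{1+4s}$\\
original & $q$-probe & $0.7+\frac{0.9s}{1+2s}<0.87$ & $\frac{0.3s}{1+2s}$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}[Time complexity in every dimension]\label{thm:main}
For every $\xi\in(0,1)$ there is a constant $C_\xi$ with the following property. Let the training set be $\gamma$-separable, let $\epsilon\in(0,1)$, and let $m\ge(d\Lambda)^{C_\xi}$ be even. For each initialization, the parameters of Definition~\ref{def:param} give $T\le m^{\kappa'+\xi}$ iterations and these guarantees.
\begin{enumerate}
\item With probability at least $1-1/m$, against every white-box adversary, the robust training loss averaged over the $T$ iterations is at most $\epsilon$.
\item Against every adversary listed in the table, Algorithm~\ref{alg:train} produces iterates with exactly the law of gradient descent on the full network. It uses no preprocessing, and each iteration takes expected time
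\[
O\big((q+1)^2\,m^{\kappa+\xi}\,nd\big),
\]
where the hidden constant is absolute.
\end{enumerate}
\end{theorem}

For example, with the paired initialization and $\rho=1/20$ we get $\kappa<1/400$. For every admissible $\rho$, the whole paired run against a function adversary costs $O(m^{3s/(1+s)+2\xi}nd)$, and $3s/(1+s)<2/3$.

The bound of \cite{gqsw24} is sublinear only for $d=o(\log m)$. In all of that range we can also accept the initial weights as input and allow a white-box adversary.

\begin{theorem}[Time complexity in low dimension]\label{thm:low}
In the setting of Theorem~\ref{thm:main}, suppose that $d\le c_\xi\ln m$ for a suitable constant $c_\xi>0$. Given the initial weights, $O(md)$ preprocessing suffices to compute each exact iteration, against any white-box adversary, in expected time
\begin{itemize}
\item $O(nd\cdot\min\{m^\xi,\ \Lambda^{O(1)}(\log m)^{O(d)}\})$ for the paired and independent initializations;
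\item $O(m^{0.7+\xi}nd)$ for the original initialization.
\end{itemize}
\end{theorem}

The cost in \cite{gqsw24} also contains a term of order $m^{7/8}nd$, so these bounds improve on it even for very small $d$. Theorem~\ref{thm:lower} shows that, in high dimension and near the paired initialization, the order $\rho^2$ of our exponent for the \emph{total} time is optimal among implementations that visit every activated neuron.

Two points bear on the comparison. First, our $T$ grows with $m$, whereas the $T$ of \cite{gqsw24} does not. Even so, $\kappa+\kappa'<0.92$ in every row of the table. Second, the convergence lemmas in the 2022 version of \cite{gqsw24} take $\tau=O(1/m)$. A pre-activation has standard deviation $\sqrt{2/m}$, so about half of the neurons are activated at that threshold; their sparsity lemma concerns a larger one. We therefore prove convergence and sparsity afresh, at one common threshold.

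\paragraph{Roadmap.} Section~\ref{sec:tech} outlines the ideas and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:exist} constructs a robust pseudo-network on few neurons. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:time} gives the data structure, the running times and the lower bound. Section~\ref{sec:concl} concludes.

\section{Technique Overview}\label{sec:tech}

\paragraph{Technique I: A localized pseudo-network.}
Let $p$ be the probability that a neuron is activated. As in \cite{zpd20}, we fit the labels robustly by polynomials. As in \cite{all19}, we express these through Hermite polynomials of the weights. A large threshold lies beyond all the relevant Hermite zeros, so the coefficients stay bounded as $p\to0$. We then discard the neurons that are poorly correlated with every perturbation ball. This leaves a fraction of roughly $p^{1-s}$, by a calculation like that for locality-sensitive filters \cite{bdgl16}.

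\paragraph{Technique II: Regret at the scale of the activated set.}
We use the online learning argument of \cite{gcl19,zpd20}, linearized at the current iterate as in \cite{jt20}. All errors are measured against $k=mp$ instead of $m$. Roughly $T=p^{-s}$ iterations then suffice, and $k$ only needs to be somewhat larger than $T$.

\paragraph{Technique III: Sampling neurons on demand.}
A neuron that has never been activated has never moved. All that training has revealed about it is that it avoids some half-spaces. We sample the newly activated neurons directly from this conditional law, at cost about $Tk$ per query. Under the paired initialization the unsampled neurons cancel, so even complete knowledge of $f$ reveals nothing more about them.

Generating a random object on demand is a known idea \cite{ggn10}, and Lu \cite{lu21} applies it to products with Gaussian matrices. Our difficulty is that the conditional law involves the Gaussian measure of a polytope. We avoid computing that measure by combining the Karp--Luby estimator \cite{kl83} with a Bernoulli factory \cite{ko94}.

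\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Vector norms are Euclidean. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{2,\infty}$ is the largest column norm. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

We count operations on real numbers. Arithmetic, square roots, logarithms, rounding, evaluating the loss and its subgradient, and drawing a uniform or normal variable have unit cost. The hyperparameters, including the number $p$ below, are supplied as constants.

\subsection{Network function}

Inputs lie in $\X:=\{x\in\R^d:\|x\|=1,\ x_d=1/2\}$, where $d\ge2$. Only $W$ is trained, with the convention $\sigma_\tau'(z)=\ind[z>\tau]$.

\begin{definition}[Initialization]\label{def:init}
Write $a_r=a\varsigma_r$ with $a>0$ and $\varsigma_r\in\{\pm1\}$. In the \emph{independent} initialization, the entries of $W_0$ and $b$ are independent $\N(0,1/m)$ variables, and the signs are independent and uniform. The \emph{original} initialization is the case $a=m^{-1/5}$. In the \emph{paired} initialization \cite{cob19,qsy23}, the first $m/2$ neurons are drawn independently in this way, and neuron $r+m/2$ is a copy of neuron $r$ with the opposite sign. A \emph{unit} is a pair in the paired case and a single neuron otherwise.
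\end{definition}

We work in rescaled variables:
\begin{gather*}
g_r:=\sqrt m\,(w_{r,0},b_r)\sim\N(0,I_{d+1}),\qquad u(x):=(x,1)/\sqrt2,\qquad v_r:=\sqrt{m/2}\,(w_r-w_{r,0}),\\
\lambda:=\tau\sqrt{m/2},\qquad \alpha:=a\sqrt{2/m}.
\end{gather*}
With $V=(v_1,\dots,v_m)$, Eq.~\eqref{eq:net} becomes
\[
f_V(x):=\alpha\sum_{r=1}^m\varsigma_r\max\{\ip{g_r}{u(x)}+\ip{v_r}{x}-\lambda,\ 0\}.
\]
A gradient step of size $\eta$ in $W$ is a gradient step of size $\bar\eta:=\eta m/2$ in $V$. The initial function is $f_0$. It vanishes identically in the paired case.

\subsection{Well-separated training sets}

There are $n\ge2$ examples $(x_i,y_i)\in\X\times[-1,1]$. For $\rho>0$ let $\B_i:=\{x\in\X:\|x-x_i\|\le\rho\}$ and $\B:=\bigcup_i\B_i$.

\begin{definition}[\cite{zpd20}]
The training set is \emph{$\gamma$-separable} if, for some $\delta>0$, we have $\|x_i-x_j\|\ge\delta$ for all $i\ne j$, and $0<\gamma\le\delta(\delta-2\rho)$.
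\end{definition}

The diameter of $\X$ is $\sqrt3$. Hence $\gamma\le3$, $\rho^2<3/4$ and $3\rho^2/8\le s<9/32$. Set
\[
D:=\lceil C_0\gamma^{-1}\ln(n/\epsilon)\rceil,\qquad J:=10d\ln m .
\]
The absolute constant $C_0$ is chosen so large that Lemma~\ref{lem:poly} holds and $e^D\ge100n/\epsilon$. Thus $D\ge6$, $e^{-D}\le\epsilon/200$ and $e^D=\Lambda^{O(1)}$.

\subsection{Adversary and robust loss}

The loss $\ell(y,\cdot)$ is nonnegative, convex and $1$-Lipschitz, and $\ell(y,y)=0$. Training starts at $V_0=0$. In iteration $t=0,\dots,T-1$ the adversary picks $\tilde x_i^{(t)}\in\B_i$ for each $i$. The robust training loss and the update are
\begin{align}\label{eq:gd}
L_t:=\frac1n\sum_{i=1}^n\ell\big(y_i,f_{V_t}(\tilde x_i^{(t)})\big),\qquad
V_{t+1}:=V_t-\bar\eta\nabla_t,\qquad
\nabla_t:=\frac1n\sum_{i=1}^n\ell'_{t,i}\,\nabla_Vf_{V_t}(\tilde x_i^{(t)}),
\end{align}
where $\ell'_{t,i}\in[-1,1]$ is a subgradient of $\ell(y_i,\cdot)$ at the current output. For the worst-case adversary, $L_t$ is the \emph{worst-case robust loss} $\frac1n\sum_i\max_{x\in\B_i}\ell(y_i,f_{V_t}(x))$.

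\begin{definition}[Access of the adversary]\label{def:adv}
Adversaries know the training set, have unlimited computation and memory, and may be randomized.
\begin{itemize}
\item A \emph{white-box} adversary sees all parameters.
\item A \emph{function} adversary sees the whole function $f_{V_t}:\X\to\R$.
\item A \emph{$q$-probe} adversary sees every unit activated in an earlier iteration. It may also make $q$ adaptive probes for each example in each iteration. A probe either reads one chosen unit or returns all units activated at a chosen $x\in\X$.
\end{itemize}
\end{definition}

One probe determines $f_{V_t}(x)$ and its gradient in $x$. As in \cite{gqsw24}, we do not charge for the adversary's own computation. We do charge for answering its probes.

\subsection{Activated neuron set}

Define
\[
Q(x;V):=\{r\in[m]:\ip{g_r}{u(x)}+\ip{v_r}{x}>\lambda\},\qquad K(x):=\{g\in\R^{d+1}:\ip{g}{u(x)}>\lambda\}.
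\]
The half-space $K(x)$ has Gaussian measure $p:=\bar\Phi(\lambda)$, and we put $k:=mp$. We write $\E_x$ and $\Pr_x$ for expectation and probability over a standard Gaussian $g$ conditioned on $K(x)$.

\subsection{Tools from previous work}

The following facts are standard.

\begin{lemma}[Tail estimates]\label{lem:gauss}
Let $\lambda\ge1$, $z\ge0$, $Z\sim\N(0,1)$ and $g\sim\N(0,I_{d+1})$.
\begin{enumerate}
\item $\bar\Phi(z)\le e^{-z^2/2}$, $\ \bar\Phi(\lambda+z)\le e^{-z^2/2}p$, and $\lambda p\le\varphi(\lambda)\le2\lambda p$. In particular $e^{-\lambda^2/2}\le6\lambda p$.
\item If $0\le R\le1/\lambda$, then $\Pr[|Z-\lambda|\le R]\le2eR\varphi(\lambda)\le11R\lambda p$.
\item If $0<\vartheta\le1$, then $\Pr[\|g\|>z]\le\vartheta^{-(d+1)/2}e^{-(1-\vartheta)z^2/2}$.
\item If $\omega$ is uniform on the unit sphere of $\R^{d'}$, then $\Pr[\omega_1>z]\le e^{-d'z^2/2}$.
\end{enumerate}
\end{lemma}

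\begin{lemma}[Hermite polynomials]\label{lem:herm}
The monic probabilists' Hermite polynomial $\He_j$ has all its zeros in $[-2\sqrt j,2\sqrt j]$. If $Y,Z$ are jointly Gaussian standard normals with correlation $t$, then $\E[\He_j(Y)\mid Z]=t^j\He_j(Z)$. For $j\ge1$, $\E[\He_j(Z)\ind[Z>\lambda]]=\He_{j-1}(\lambda)\varphi(\lambda)$.
\end{lemma}

\begin{lemma}[Jackson's theorem]\label{lem:jackson}
An $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/j)$ of a polynomial of degree at most $j$.
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $\psi:\R^{d+1}\to[-1,1]$ and $\mu\ge m\Pr[\psi(g)\ne0]$. With probability at least $1-2e^{-J}$,
\[
\Big|\sum_{r=1}^m\psi(g_r)-m\,\E\psi(g)\Big|\le2\sqrt{\mu J}+3J,\qquad\text{and hence}\qquad\sum_{r=1}^m\psi(g_r)\le2\mu+4J .
\]
\end{lemma}

To obtain this form, sum over units. The centered terms are independent, are bounded by $4$, and have total variance at most $2\mu$.

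\section{Existence of a Localized Pseudo-network}\label{sec:exist}

Throughout this section $\lambda\ge5\sqrt D$. We construct a bounded function $H$ with small support whose average over $K(x)$ is close to $y_j$ for every $x\in\B_j$.

\subsection{Definitions}

The size of the support will be measured by $\Gamma(\lambda):=\min\{\Gamma_1(\lambda),\Gamma_2(\lambda)\}\ge1$, where
\[
\Gamma_1(\lambda):=\exp\big(s\lambda^2/2+10\lambda\sqrt D\big),\qquad
\Gamma_2(\lambda):=6\lambda\Big(e+\frac{e\lambda^2}{d+1}\Big)^{(d+1)/2}.
\]

\subsection{Robust fitting with polynomials}

The next lemma is essentially Lemma~6.2 of \cite{zpd20}. We include a short proof by the amplification method of \cite{dgj10}.

\begin{lemma}\label{lem:poly}
There is a polynomial $F(t)=\sum_{l=0}^D\beta_lt^l$ with $\sum_l|\beta_l|\le3^{D+1}$ such that, for all $j$ and $x\in\B_j$,
\[
\Big|\sum_{i=1}^ny_iF(\ip{u(x_i)}{u(x)})-y_j\Big|\le\epsilon/16 .
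\]
\end{lemma}

\begin{proof}
We have $\ip{u(x_i)}{u(x)}=1-\|x-x_i\|^2/4$. This is at least $t_1:=1-\rho^2/4$ when $i=j$, and at most $t_0:=1-(\delta-\rho)^2/4$ otherwise. Note that $t_1-t_0\ge\gamma/4$.

Apply Lemma~\ref{lem:jackson}, with error $1/8$, to the function that equals $1/8$ up to $t_0$, equals $7/8$ from $t_1$ on, and is linear in between. This gives a polynomial $F_0:[-1,1]\to[0,1]$ of degree $O(1/\gamma)$ that is at most $1/4$ on $[-1,t_0]$ and at least $3/4$ on $[t_1,1]$.

Let $N_0:=\lceil8\ln(16n/\epsilon)\rceil$ and $F(t):=\Pr[\mathrm{Bin}(N_0,F_0(t))>N_0/2]$. This is a polynomial, of degree at most $D$ when $C_0$ is large. By Hoeffding's inequality it is within $e^{-N_0/8}\le\epsilon/(16n)$ of $0$ on $[-1,t_0]$ and of $1$ on $[t_1,1]$. The displayed bound follows.

Since $|F|\le1$ on $[-1,1]$, its Chebyshev coefficients have absolute value at most $2$. By the three-term recurrence, the coefficients of the $l$-th Chebyshev polynomial have absolute sum at most $3^l$. So $\sum_l|\beta_l|\le2\sum_{l\le D}3^l\le3^{D+1}$.
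\end{proof}

\subsection{Representation at a large threshold}

\begin{lemma}\label{lem:H0}
There is a function $H_0:\R^{d+1}\to\R$ such that $|\E_xH_0-y_j|\le\epsilon/16$ and $\E_xH_0^2\le e^{8D}$ for all $j$ and $x\in\B_j$.
\end{lemma}

\begin{proof}
For $l\le D$, the zeros of $\He_l$ lie in $[-\lambda/2,\lambda/2]$. Let $\mu_l:=\E[\He_l(Z)\mid Z>\lambda]$. Then $\mu_0=1$, and Lemmas~\ref{lem:gauss} and~\ref{lem:herm} give $\mu_l=\He_{l-1}(\lambda)\varphi(\lambda)/p\ge(\lambda/2)^l$ for $1\le l\le D$. Define
\[
h(y):=\sum_{l=0}^D\frac{\beta_l}{\mu_l}\He_l(y),\qquad H_0(g):=\sum_{i=1}^ny_i\,h(\ip{g}{u(x_i)}).
\]
By Lemma~\ref{lem:herm}, $\E_xh(\ip{g}{u(x_i)})=F(\ip{u(x_i)}{u(x)})$. So Lemma~\ref{lem:poly} gives the first claim.

For the second claim, $|\He_l(y)|\le(|y|+\lambda/2)^l$ implies $|h(y)|\le3^{D+1}(1+2|y|/\lambda)^D$. Fix $i$ and write $Y:=\ip{g}{u(x_i)}=tZ+\sqrt{1-t^2}\,Z'$, where $Z=\ip{g}{u(x)}$ and $Z'$ is an independent standard normal. On $K(x)$ we have $|Y|\le\lambda+X$ with $X:=Z-\lambda+|Z'|$. Therefore
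\[
h(Y)^2\le9^{2D+1}e^{4DX/(3\lambda)}\le9^{2D+1}e^{\sqrt DX/3}\le9^{2D+1}e^{D+X^2/36}.
\]
Lemma~\ref{lem:gauss}(1) gives $\Pr_x[X>z]\le3e^{-z^2/8}$, so
\[
\E_xe^{X^2/36}\le1+\int_0^\infty\frac z6\,e^{-7z^2/72}\,\mathrm dz=\frac{13}7<2 .
\]
By Cauchy--Schwarz, $\E_xH_0^2\le18n^2(81e)^D$. This is at most $e^{8D}$ because $n\le e^D$ and $D\ge6$.
\end{proof}

\subsection{Localization}

For $x\in\X$ let $\bar x:=x-e_d/2$, so that $\|\bar x\|^2=3/4$. Put
\begin{align}\label{eq:center}
\chi:=1-2\rho^2/3>0,\qquad c_i:=(\chi\bar x_i+e_d/2,\ 1)/\sqrt2 .
\end{align}
Then $\|c_i\|^2=(3\chi^2+5)/8=1-s$.

\begin{lemma}\label{lem:local}
There is a set $G\subseteq\R^{d+1}$ with $\Pr[g\in G]\le p\,\Gamma(\lambda)$ and $\Pr_x[g\notin G]\le e^{-12D}$ for all $x\in\B$. Moreover, $\Pr[\|g\|>\lambda]\le p\,\Gamma_2(\lambda)$.
\end{lemma}

\begin{proof}
Let $\hat c_i:=c_i/\|c_i\|$ and $z_0:=\lambda\sqrt{1-s}-5\sqrt{sD}$. We have $z_0>0$ because $s<1/2$. Take $G:=G_1\cap G_2$, where
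\[
G_1:=\{g:\max_i\ip{g}{\hat c_i}\ge z_0\},\qquad G_2:=\{g:\|g\|>\lambda\}.
\]

Let $x\in\B_j$. Then $\ip{\bar x}{\bar x_j}\ge3/4-\rho^2/2=3\chi/4$, so $\ip{u(x)}{c_j}\ge(3\chi^2+5)/8$. Thus $t:=\ip{u(x)}{\hat c_j}\ge\sqrt{1-s}$. Write $\ip{g}{\hat c_j}=tZ+\sqrt{1-t^2}\,Z'$ as before. If $Z>\lambda$ and $Z'\ge-5\sqrt D$, then $g\in G_1$. Also $K(x)\subseteq G_2$. Hence $\Pr_x[g\notin G]\le e^{-25D/2}$.

Next, $z_0^2\ge(1-s)\lambda^2-10\lambda\sqrt D$, and so
\[
\Pr[G_1]\le ne^{-z_0^2/2}\le6n\lambda p\cdot e^{s\lambda^2/2+5\lambda\sqrt D}\le p\,\Gamma_1(\lambda).
\]
The last step uses $6n\lambda\le e^{D+\lambda}\le e^{5\lambda\sqrt D}$. Finally, parts 1 and 3 of Lemma~\ref{lem:gauss}, with $\vartheta=(d+1)/(d+1+\lambda^2)$, give $\Pr[G_2]\le p\,\Gamma_2(\lambda)$.
\end{proof}

\subsection{Putting it all together}

\begin{theorem}\label{thm:H}
There is a function $H:\R^{d+1}\to[-e^{9D},e^{9D}]$ such that $\Pr[H(g)\ne0]\le p\,\Gamma(\lambda)$ and $|\E_xH-y_j|\le\epsilon/8$ for all $j$ and $x\in\B_j$.
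\end{theorem}

\begin{proof}
Let $H:=H_0\cdot\ind[g\in G]\cdot\ind[|H_0|\le e^{9D}]$. By Lemmas~\ref{lem:H0} and~\ref{lem:local},
\[
\E_x|H-H_0|\le e^{-9D}\,\E_xH_0^2+\big(\E_xH_0^2\cdot{\Pr}_x[g\notin G]\big)^{1/2}\le e^{-D}+e^{-2D}\le\epsilon/16 .\qedhere
\]
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section we assume
\begin{align}\label{eq:cond}
\lambda\ge5\sqrt D,\qquad T\ge e^{20D}\Gamma(\lambda),\qquad k\ge10JT,\qquad \alpha k\ge3\lambda T^2,\qquad \bar\eta=\frac{\epsilon}{16\alpha^2k}.
\end{align}
These imply $m\ge k\ge\max\{n,J,100\}$. Since $1/m\le p\le e^{-\lambda^2/2}$, they also imply $\lambda\le\sqrt{2\ln m}\le J/12$.

\subsection{Uniform bounds on the activated set}

\begin{lemma}\label{lem:unif}
With probability at least $1-1/m$, at most $3k\Gamma(\lambda)$ indices $r$ have $H(g_r)\ne0$, and the following hold for all $j$, all $x\in\B_j$ and all $V$ with $\|V\|_{2,\infty}\le1/(48\lambda T)$.
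\begin{enumerate}
\item $|Q(x;V)|\le3k$ and $|Q(x;V)\,\triangle\,Q(x;0)|\le k/T$.
\item $\big|\frac1k\sum_{r\in Q(x;V)}H(g_r)-y_j\big|\le\epsilon/7$.
\item $|f_0(x)|\le3\alpha J\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gauss}(3) with $\vartheta=1/2$, we have $\|g_r\|^2\le J$ for all $r$, except with probability $m2^{(d+1)/2}e^{-J/4}\le m^{-3}$.

Choose an $m^{-3}$-net inside each $\B_j$. Together the nets have at most $n(3m^3)^d\le m^{5d}$ points. For a net point $x'$ let
\[
E(x'):=\{r:|\ip{g_r}{u(x')}-\lambda|\le1/(44\lambda T)\}.
\]
Its expected size is at most $k/(4T)$ by Lemma~\ref{lem:gauss}(2). Apply Lemma~\ref{lem:bern} to $\ind[H\ne0]$. For each net point, apply it also to the indicator defining $E(x')$, to $\ind_{K(x')}$, and to $e^{-9D}H\ind_{K(x')}$. The total failure probability is at most $8m^{5d}e^{-J}=8m^{-5d}$. We obtain $\#\{r:H(g_r)\ne0\}\le2k\Gamma+4J\le3k\Gamma$, and
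\begin{gather*}
|E(x')|\le\frac k{2T}+4J\le\frac kT,\qquad |Q(x';0)|\le2k+4J,\\
\Big|\frac1k\sum_{r\in Q(x';0)}H(g_r)-\E_{x'}H\Big|\le e^{9D}\Big(2\sqrt{\frac Jk}+\frac{3J}k\Big)\le\frac{e^{9D}}{\sqrt T}\le e^{-D}.
\end{gather*}

Given $x\in\B_j$, let $x'\in\B_j$ be a nearest net point. Then $|\ip{g_r}{u(x)-u(x')}|\le m^{-2}$ for every $r$. Also $m^{-2}\le1/(528\lambda T)$ and $1/48+1/528=1/44$. So $Q(x;V)$, $Q(x;0)$ and $Q(x';0)$ agree outside $E(x')$. This proves part 1. By Theorem~\ref{thm:H}, the error in part 2 is at most $\epsilon/8+e^{-D}+e^{9D}/T\le\epsilon/7$.

Part 3 is trivial in the paired case. Otherwise, condition on the $g_r$. At a net point, $f_0(x')/\alpha$ is a sum of at most $3k$ nonzero terms with independent signs, each of size at most $\sqrt J$. By Hoeffding's inequality, $|f_0(x')|\le\alpha J\sqrt{6k}$ at all net points, except with probability $2m^{-5d}$. Since $|f_0(x)-f_0(x')|\le\alpha/m$, part 3 follows. The failure probabilities sum to less than $1/m$.
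\end{proof}

\subsection{The comparator}

Define $V^*$ by $v_r^*:=\frac{2\varsigma_rH(g_r)}{\alpha k}\,e_d$. On the event of Lemma~\ref{lem:unif},
\begin{align}\label{eq:norm}
\|V^*\|_F^2\le\frac{12e^{18D}\Gamma(\lambda)}{\alpha^2k}.
\end{align}
Let $R:=\bar\eta\alpha T=\epsilon T/(16\alpha k)$. By Eq.~\eqref{eq:cond}, $R\le1/(48\lambda T)$.

\begin{lemma}\label{lem:lin}
On the event of Lemma~\ref{lem:unif}, if $x\in\B_j$ and $\|V\|_{2,\infty}\le R$, then
\[
\big|f_V(x)+\ip{\nabla_Vf_V(x)}{V^*-V}-y_j\big|\le|f_0(x)|+\epsilon/4 .
\]
\end{lemma}

\begin{proof}
Column $r$ of $\nabla_Vf_V(x)$ is $\alpha\varsigma_r\ind[r\in Q(x;V)]\,x$. Since $x_d=1/2$,
\[
f_V(x)+\ip{\nabla_Vf_V(x)}{V^*-V}=\alpha\sum_{r\in Q(x;V)}\varsigma_r\big(\ip{g_r}{u(x)}-\lambda\big)+\frac1k\sum_{r\in Q(x;V)}H(g_r).
\]
The second term is within $\epsilon/7$ of $y_j$. Replacing $Q(x;V)$ by $Q(x;0)$ turns the first term into $f_0(x)$. This affects at most $k/T$ indices, and each of them satisfies $|\ip{g_r}{u(x)}-\lambda|\le R$. So the change is at most $\alpha Rk/T=\epsilon/16$.
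\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:conv}
Assume Eq.~\eqref{eq:cond}. On the event of Lemma~\ref{lem:unif}, for every choice of the points $\tilde x_i^{(t)}\in\B_i$, we have $\|V_t\|_{2,\infty}\le R$ for all $t\le T$, each point activates at most $3k$ neurons, and
\[
\frac1T\sum_{t<T}L_t\le\frac\epsilon2+\sup_{x\in\B}|f_0(x)| .
\]
\end{theorem}

\begin{proof}
Every column of $\nabla_t$ has norm at most $\alpha$, so $\|V_t\|_{2,\infty}\le\bar\eta\alpha t\le R$. Lemma~\ref{lem:unif} then bounds the activated sets. By the triangle inequality, $\|\nabla_t\|_F^2\le3\alpha^2k$.

For any real $z$, convexity and the Lipschitz property give
\[
\ell\big(y_i,f_{V_t}(\tilde x_i^{(t)})\big)\le|z-y_i|+\ell'_{t,i}\cdot\big(f_{V_t}(\tilde x_i^{(t)})-z\big).
\]
Take $z$ to be the linearized value in Lemma~\ref{lem:lin} and average over $i$:
\[
L_t\le\sup_\B|f_0|+\epsilon/4+\ip{\nabla_t}{V_t-V^*}.
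\]
Expanding $\|V_{t+1}-V^*\|_F^2$ and telescoping gives
\[
\frac1T\sum_{t<T}\ip{\nabla_t}{V_t-V^*}\le\frac{\|V^*\|_F^2}{2\bar\eta T}+\frac{3\bar\eta\alpha^2k}2\le\frac{96e^{-2D}}\epsilon+\frac{3\epsilon}{32}\le\frac\epsilon4 .
\]
The second step uses Eqs.~\eqref{eq:cond} and~\eqref{eq:norm}, and the last uses $e^{-D}\le\epsilon/200$.
\end{proof}

\section{Running Time}\label{sec:time}

\subsection{Data structure for half-space reporting on demand}

Let $g_1,\dots,g_N$ be the independent Gaussian vectors of the $N\le m$ units. We keep a set $S$ of \emph{stored} units, initially empty, and support two operations.
\begin{itemize}
\item \textsc{Reveal}$(x)$ stores and returns every unit $r\notin S$ with $g_r\in K(x)$.
\item \textsc{Read}$(r)$ stores and returns unit $r$.
\end{itemize}
The sign of a unit is drawn when the unit is stored.

\begin{lemma}\label{lem:ds}
Let $\lambda\ge1$, $k\ge1$ and $M\ge1$ be given. Any $M$ adaptively chosen operations can be answered, without preprocessing, so that the answers have exactly the same joint law as if all the $g_r$ had been drawn in advance. Each operation takes expected time $O(Mkd)$, and $\E|S|=O(Mk)$ throughout.
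\end{lemma}

\begin{proof}
If $Mp>1/2$, then $N\le2Mk$. In that case we draw all vectors during the first operation and answer by scanning. So assume $Mp\le1/2$.

\emph{The law to be reproduced.} Let $K_1,\dots,K_j$ be the half-spaces queried so far. Let $U$ be their union and $\mu:=\Pr[g\in U]\le jp\le1/2$. Suppose the vectors were drawn in advance. Given the history, the unstored vectors are then independent, each with the Gaussian law conditioned on $U^c$. This follows by induction. The next operation is determined by the history and independent coins. Its answer discloses some vectors and imposes on each remaining one at most the separate condition $g_r\notin K(x)$.

Thus \textsc{Read} on an unstored unit should return a Gaussian conditioned on $U^c$. Rejection sampling does this in at most two expected trials, each of cost $O(Md)$. \textsc{Reveal}$(x)$ should treat the unstored units independently, reporting each with a vector in a given Borel set $A$ with probability
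\begin{align}\label{eq:law}
\frac{\Pr[g\in A\cap(K(x)\setminus U)]}{1-\mu}.
\end{align}

\emph{Two coins.} A normal variable conditioned to exceed $\lambda$ can be drawn in expected constant time \cite{m64}. Adding an independent orthogonal Gaussian component, we can sample the Gaussian conditioned on $K(x)$ in expected time $O(d)$.

The first coin shows tails outright with probability $1-2jp$. Otherwise it picks $l\in[j]$ uniformly, draws $g$ conditioned on $K_l$, and shows heads exactly when $g\notin K_1\cup\dots\cup K_{l-1}$. Its probability of heads is
\[
2jp\cdot\frac1j\sum_{l=1}^j\frac{\Pr[g\in K_l\setminus(K_1\cup\dots\cup K_{l-1})]}{p}=2\mu .
\]
The second coin picks an integer $i\ge0$ with probability $2^{-i-1}$. It shows heads exactly when $i$ independent tosses of the first coin all show heads. Its probability of heads is
\[
\sum_{i\ge0}2^{-i-1}(2\mu)^i=\frac1{2(1-\mu)} .
\]
Since $\E i=1$, the second coin takes expected time $O(Md)$.

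\emph{Answering \textsc{Reveal}$(x)$.} Mark each index in $[N]$ independently with probability $2p$. By drawing the geometric gaps between marks, we list them in increasing order in expected time $O(k)$. For each marked $r\notin S$, toss the second coin. On heads, draw $g$ conditioned on $K(x)$, and report $g_r:=g$ if $g\notin U$. Finally, append $K(x)$ to the list of half-spaces.

Distinct units are treated independently. Each unstored unit is reported with a vector in $A$ with probability
\[
2p\cdot\frac1{2(1-\mu)}\cdot\frac{\Pr[g\in A\cap(K(x)\setminus U)]}p,
\]
which equals Eq.~\eqref{eq:law}. By induction, the whole transcript has the required law.

\emph{Cost.} Whatever the history, an operation stores at most $2k$ new units in expectation. So $\E|S|\le2Mk$. We keep $S$ sorted and merge it with the marks. There are at most $2k$ marks in expectation, and each costs expected time $O(Md)$.
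\end{proof}

\begin{algorithm}[ht]
\caption{Adversarial training with neurons sampled on demand}\label{alg:train}
\begin{algorithmic}[1]
\State Start the data structure of Lemma~\ref{lem:ds} with $M=(q+1)nT$ and $S=\emptyset$
\For{$t=0,\dots,T-1$}
\For{$i=1,\dots,n$}
\State Get $\tilde x_i^{(t)}$ from the adversary
\Statex \hspace{3em}(answer each probe by \textsc{Read}, or by \textsc{Reveal} and a scan of $S$)
\State \textsc{Reveal}$(\tilde x_i^{(t)})$ \Comment{newly stored neurons have $v_r=0$}
\EndFor
\State Compute $L_t$ and the update in Eq.~\eqref{eq:gd} using only the stored units
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exact}
Let $\lambda\ge1$ and $k\ge1$. Against a $q$-probe adversary, Algorithm~\ref{alg:train} has exactly the law of Eq.~\eqref{eq:gd}, and each iteration takes expected time $O((q+1)^2n^2Tkd)$. Under the paired initialization the same holds, with $q=0$, against every function adversary.
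\end{lemma}

\begin{proof}
First suppose that all vectors are drawn in advance. We claim that, in gradient descent on the full network, every unstored neuron has $v_r=0$. This holds at the start. If it holds in iteration $t$, then after \textsc{Reveal}$(x)$ every unstored neuron has $v_r=0$ and $g_r\notin K(x)$. Such a neuron is not activated at $x$, so it contributes neither to the output nor to the gradient. Hence all probes are answered correctly, the update is exact, and the claim persists.

The learner and a $q$-probe adversary see only stored units. So Lemma~\ref{lem:ds} can replace the advance sampling without changing the law. In the paired case the two neurons of an unstored unit cancel at every input. The stored units therefore determine the whole function $f_{V_t}$, and the same argument applies to a function adversary.

An iteration makes at most $(q+1)n$ operations and $O((q+1)n)$ passes over $S$. Each costs expected time $O(Mkd)$.
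\end{proof}

In the paired case the stored units describe the trained function completely. In the other cases any remaining neuron can be produced afterwards by \textsc{Read}, with the correct joint law.

\subsection{Choice of parameters}

\begin{definition}\label{def:param}
Let $T_\lambda:=e^{20D}\Gamma(\lambda)$, and let
\[
(A,\theta,\nu):=\begin{cases}(20J,\ 0,\ 1)&\text{paired},\\ (e^{2D}J^4,\ 0,\ 4)&\text{independent},\\ (J,\ 0.7,\ 2)&\text{original}.\end{cases}
\]
Choose $\lambda\ge5\sqrt D$ so that
\begin{align}\label{eq:lambda}
k=m\bar\Phi(\lambda)=A\,m^\theta\,T_\lambda^\nu .
\end{align}
In the first two cases set $\alpha:=JT_\lambda^2/k$. In the third, $\alpha=\sqrt2\,m^{-0.7}=\sqrt2JT_\lambda^2/k$ is prescribed. Finally set $T:=\lceil T_\lambda\rceil$ and $\bar\eta:=\epsilon/(16\alpha^2k)$.
\end{definition}

\begin{lemma}\label{lem:param}
If $m\ge(d\Lambda)^{C_\xi}$ with $C_\xi$ large enough, then Eq.~\eqref{eq:lambda} has a solution, Eq.~\eqref{eq:cond} holds, and
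\[
T\le m^{\kappa'+\xi},\qquad nTk\le m^{\kappa+\xi}.
\]
On the event of Lemma~\ref{lem:unif}, we also have $\sup_\B|f_0|\le\epsilon/2$.
\end{lemma}

\begin{proof}
Let $\zeta:=\exp(20D+15\sqrt{D\ln m})$. The width assumption gives $D+\ln d=O(\ln m/C_\xi)$ and $m\ge2^{C_\xi}$. By enlarging $C_\xi$, we can therefore make each of $n$, $1/\epsilon$, $e^D$, $J$ and $\zeta$ smaller than any prescribed positive power of $m$.

At $\lambda=5\sqrt D$ we have $m\bar\Phi(\lambda)\ge me^{-O(D)}$, while the right side of Eq.~\eqref{eq:lambda} is at most $J^4m^{0.7}e^{O(D)}$, which is smaller. As $\lambda\to\infty$, $m\bar\Phi(\lambda)$ tends to $0$ and the right side stays at least $1$. By continuity there is a solution.

In every case $k\ge20JT_\lambda\ge10JT$. Hence $\lambda\le\sqrt{2\ln m}\le J/12$, and $\alpha k\ge JT_\lambda^2\ge3\lambda T^2$. This proves Eq.~\eqref{eq:cond}.

In the paired case $f_0=0$. The bound $3\alpha J\sqrt k$ of Lemma~\ref{lem:unif} equals $3e^{-D}$ in the independent case, and is at most $3\sqrt2Jm^{-1/5}$ in the original case. Both are at most $\epsilon/2$.

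Finally, $e^{\lambda^2/2}\le m/k$ and $\Gamma\le\Gamma_1$ give
\[
T_\lambda\le\zeta\,(m/k)^s\le\zeta\,m^{(1-\theta)s}\,T_\lambda^{-\nu s}.
\]
So $T_\lambda\le\zeta m^{\kappa'}$ with $\kappa'=(1-\theta)s/(1+\nu s)$. It follows that
\[
nTk\le2nA\,m^\theta\,T_\lambda^{\nu+1}\le2nA\zeta^5m^{\kappa},\qquad\kappa=\theta+(\nu+1)\kappa' .
\]
These are the exponents in the table, and $2nA\zeta^5\le m^\xi$ for large $C_\xi$.
\end{proof}

\subsection{Time complexity per training iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Theorem~\ref{thm:conv} and Lemma~\ref{lem:param}. Part 2 follows from Lemma~\ref{lem:exact} and the bound $nTk\le m^{\kappa+\xi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
A neuron with $\|g_r\|\le\lambda$ is not activated by any input at initialization. By induction it never moves and is never activated. We list the other neurons in time $O(md)$ and run Eq.~\eqref{eq:gd} on that list, which is exact for every adversary. By Lemma~\ref{lem:local} and Eq.~\eqref{eq:lambda}, the expected length of the list is at most
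\[
k\,\Gamma_2(\lambda)\le m^\theta\cdot Ae^{80D}\,\Gamma_2(\lambda)^5 .
\]
An iteration costs $O(nd)$ per listed neuron.

Since $\lambda^2\le2\ln m$, the factor after $m^\theta$ is at most $\Lambda^{O(1)}(\log m)^{O(d)}$. Now let $d\le c\ln m$. The function $y\mapsto\frac y2\ln(e+2e\ln m/y)$ is increasing and $d+1\le2c\ln m$, so
\[
\Gamma_2(\lambda)\le6\sqrt{2\ln m}\cdot m^{c\ln(e+e/c)}.
\]
The exponent tends to $0$ as $c\to0$. So the same factor is at most $m^\xi$ when $c=c_\xi$ is small and $C_\xi$ is large.
\end{proof}

\begin{remark}[Form of the activation]
The introduction of \cite{gqsw24} writes the activation as $\max\{z,\tau\}$, which adds the constant $\tau\sum_ra_r$ to Eq.~\eqref{eq:net}. In the paired case this constant is zero. In the original case it is $O(m^{-1/5}\log m)$ with high probability, by Hoeffding's inequality. It can be computed once in time $O(m)$ and absorbed into $f_0$ in Theorem~\ref{thm:conv}. We make no convergence claim for the discontinuous form $z\cdot\ind[z>\tau]$, which also appears there.
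\end{remark}

\subsection{Lower bound on the number of activated neurons}

The radius $\sqrt{2/m}$ below corresponds to $\|V\|_{2,\infty}\le1$. It covers the iterates of Theorem~\ref{thm:conv} and the radius $O(m^{-3/5})$ used in \cite{gqsw24}.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,\sqrt3/2)$, and let $m\to\infty$ with $n=m^{o(1)}$ and $d/\log m\to\infty$. Take labels $\pm1$, the absolute loss, the paired initialization, any fixed choice of $\tau\ge0$, $a$ and $\eta$ for each $m$, and any function adversary. With probability $1-o(1)$ the following holds for every $t$. If $\|W_t-W_0\|_{2,\infty}\le\sqrt{2/m}$ and $W_t$ has worst-case robust loss below $1$, then at least $m^{s/7}\ge m^{\rho^2/19}$ distinct neurons were activated before iteration $t$.
\end{theorem}

\begin{proof}
Since $f_0=0$ has loss $1$, we may assume $t\ge1$.

\emph{Case 1: $\lambda^2\le2(1-s/6)\ln m$.} Then $k\ge m^{s/6-o(1)}$. The point $\tilde x_1^{(0)}$ is independent of the weights, because the adversary has seen only the zero function. By Chernoff's bound it activates at least $k/2\ge m^{s/7}$ neurons with probability $1-o(1)$.

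\emph{Case 2: $\lambda^2>2(1-s/6)\ln m$.} Let $c_i$ be as in Eq.~\eqref{eq:center}. By Lemma~\ref{lem:gauss} and a union bound, with probability $1-o(1)$ all $r$ and $i$ satisfy
\[
\|g_r\|^2\le(1+o(1))d,\qquad\ip{g_r}{c_i}\le(\sqrt{1-s}+o(1))\sqrt{2\ln m}.
\]
Fix such an initialization. Suppose $\|V_t\|_{2,\infty}\le1$ and fewer than $m^{s/7}$ neurons have been activated. Then fewer than $m^{s/7}$ pairs have moved, and all other pairs cancel.

Fix $i$. Let $\omega$ be a uniform unit vector in the $(d-2)$-dimensional space orthogonal to $\bar x_i$ and $e_d$. The point $x_\omega:=\chi\bar x_i+\sqrt{2s}\,\omega+e_d/2$ lies in $\B_i$, and $u(x_\omega)=c_i+\sqrt s\,(\omega,0)$. Neuron $r$ can be activated at $x_\omega$ only if $\ip{g_r}{u(x_\omega)}>\lambda-1$. Since $\sqrt{1-s/6}-\sqrt{1-s}\ge5s/12$, this requires
\[
\sqrt s\,\ip{g_r}{(\omega,0)}>\big(5s/12-o(1)\big)\sqrt{2\ln m}.
\]
By Lemma~\ref{lem:gauss}(4), this event has probability at most $m^{-25s/144+o(1)}$ over $\omega$. As $25/144>1/7$, some $\omega$ activates none of the moved pairs. Then $f_{V_t}(x_\omega)=0$, so the loss at $x_\omega$ is $1$. This holds for every $i$, and the worst-case robust loss is therefore at least $1$.
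\end{proof}

\section{Conclusion}\label{sec:concl}

Adversarial training of a shifted ReLU network converges at thresholds where very few neurons are activated, and only those neurons ever need to be sampled. With the paired initialization this gives exact iterations in expected time $O(m^{\rho^2+\xi}nd)$ in every dimension, even against the worst-case adversary.

Two questions remain open. The first is the exact exponent of the total time, which lies between $s/7$ and $3s/(1+s)$ in the setting of Theorem~\ref{thm:lower}. The second is whether a dimension-free exponent is possible for $d\gg\log m$ when the initial weights are supplied as input or are all visible to the adversary.

\end{document}
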